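\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{On the Computational Price of Locally Bounded Misspecification\\ in Model-Based Reinforcement Learning}
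\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Yang (2023) showed that model-based reinforcement learning works under a very weak notion of accuracy: some model in the class has to predict only the optimal value functions of the class, and only on average along each policy. Their regret bound does not depend on the numbers $S$ and $A$ of states and actions, but their algorithm calls an optimistic planning oracle. We ask what regret this assumption allows in polynomial time, and we determine its dependence on $S$ and $A$ for linear mixtures of $d$ explicitly given kernels.

We give a polynomial-time algorithm with regret $\Ot\big(\sqrt d\,HK\zeta+\sqrt{d(d+H)H^3K}+dH^4SA\big)$ over $K$ episodes of length $H$, where $\zeta$ is the misspecification level. The size of the MDP thus appears only in an additive burn-in term. The algorithm extends to classes of bounded eluder dimension and never plans optimistically. We then prove that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner can replace $SA$ by $(SA)^{1-\gamma}$ for any $\gamma>0$. This holds even when $\zeta=0$, the horizon is constant and a generative model is available. With a generative model the burn-in disappears if the error is bounded either at all state-action pairs or on all bounded test functions, so the hardness there comes from making both relaxations at once.
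\end{abstract}

\section{Introduction}

Model-based reinforcement learning (RL) fits a transition model from a known class and plans in it. A small class is useful because the amount of interaction can then scale with the complexity of the class instead of the size of the environment. Since the class will rarely contain the true dynamics, one wants to know how little accuracy is enough to keep this benefit.

The usual requirement is that some model be close to the truth in total variation at every state-action pair \citep{jin2020,jia2020}. \citet{li2023} weaken this in two ways. The error is measured only on the \emph{optimal value functions of models in the class}, and it has to be small only \emph{on average under each policy}. Under this \emph{locally bounded misspecification} (LBM) at level $\zeta$, their algorithm Robust-UCRL-VTR has regret $\Ot(\poly(d,H)(\sqrt K+K\zeta))$, just as under the usual requirement.

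Robust-UCRL-VTR searches a confidence set for the model of largest optimal value. This optimistic planning step is intractable in general \citep{ayoub2020}. For well-specified linear mixtures that does no harm, because value iteration with bonuses can take its place \citep{jia2020,zhou2021}. However, a value function built from bonuses need not be optimal for any model in the class, and LBM promises nothing about it. To our knowledge, the only polynomial-time guarantee available under LBM is the tabular bound $\Ot(\poly(H)\sqrt{SAK})$ \citep{azar2017,jin2018}, which ignores the class. This leads to our question: \emph{``How much of the benefit of a locally accurate model class can be obtained in polynomial time?''}

In this paper we show that the benefit survives in the terms that grow with $K$, and that it is lost in the burn-in. We consider linear mixtures whose kernels are given as tables, and we allow time polynomial in $S$ and $A$. Fitting a model and planning in it are then both easy.
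\begin{itemize}
\item Our algorithm \textbf{Shaped-VTR} has regret $\Ot(\poly(d,H)(\sqrt K+K\zeta+SA))$ and runs in polynomial time (Theorem~\ref{thm:upper}).
\item Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner can lower the exponent of $SA$. This is true even for $\zeta=0$ with a generative model (Theorem~\ref{thm:states}). For online learners and $\zeta>0$, it is true for every polynomial relation between $S$ and $A$ (Theorem~\ref{thm:pairs}).
\item With a generative model, either of the two relaxations in LBM is harmless by itself (Proposition~\ref{prop:free} and Table~\ref{tab}).
\end{itemize}

The main idea of the algorithm is to use the optimal value function of the fitted model as a shaping potential. The shaped reward is at most a bonus minus a nonnegative action gap, up to misspecification, and every state has an action of zero gap. For such a reward, it is enough that a tabular learner be accurate up to a \emph{constant factor}. Constant-factor accuracy costs an additive $SA$, whereas additive accuracy costs $\sqrt{SAK}$.

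The lower bounds use the fact that membership in the set of test functions is itself hard to decide. We build a model with many doors, each leading to a test of a Boolean formula. If a formula is unsatisfiable, every model gives its door the same value. The environment may then connect that door to a decoy without violating LBM. A learner that cannot tell which formulas are satisfiable has to try the doors one at a time.

\section{Related work}

\paragraph{Misspecified RL.}
Uniformly bounded errors are studied by \citet{jin2020} and \citet{wang2020}, and \citet{lattimore2020} show that they can be amplified by about $\sqrt d$. Errors averaged over policies are treated by \citet{agarwal2023} for linear MDPs and by \citet{li2023} for general classes. \citet{ye2023} handle cumulative corruption with a bonus-based method, and measure the error on all bounded test functions. The closest work to ours is \citet{li2023}. We use its model-based assumption and its idea of proving optimism only on average along the optimal policy. Judging a model by its value predictions goes back to \citet{farahmand2017}, \citet{ayoub2020} and \citet{grimm2020}. For $\zeta=0$, LBM is value equivalence on the reachable pairs.

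\paragraph{Computation in RL.}
\citet{kane2022} prove that RL with linear optimal value functions is NP-hard, and \citet{golowich2024hard} separate exploration from regression under a cryptographic assumption. Those MDPs have very large, succinctly described state spaces. Ours are listed explicitly, and their well-specified versions are easy, so the hardness is due to misspecification alone. In value-based RL, linear Bellman completeness also restricts the test functions and rules out ordinary bonuses. It nevertheless admits efficient algorithms under a norm bound \citep{golowich2024lbc,fan2026}. Our results show that the model-based restriction behaves differently. Trade-offs between time and samples in supervised learning appear in \citet{decatur1999}. The pruning step of our reduction is a list version of the self-reduction argument of \citet{selman1979}.

\paragraph{Shaping and Q-learning.}
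Potential-based shaping is due to \citet{ng1999}. Our tabular subroutine uses the stages of \citet{zhang2020} and the error propagation argument of \citet{jin2018}. \citet{zhang2020} also subtract a reference value function, but they learn it in tabular form and their regret grows as $\sqrt{SAK}$. We refit the model rarely, as in \citet{abbasi2011} and \citet{kong2021}.

\section{Preliminary}

\subsection{Episodic RL}
An MDP has a state set $\cS$ of size $S$, an action set $\cA$ of size $A$, a horizon $H$, an initial state $s_1$, a known reward $r:\cS\times\cA\to[0,1]$ and an unknown transition kernel $P$. A policy is a sequence of maps $\pi_h:\cS\to\cA$. We write $V_h^\pi$ and $V_h^*$ for its value and the optimal value, $\pi^*$ for an optimal policy, and $\E_\pi$ for expectation along $\pi$ in the true MDP. A learner that plays $\pi^k$ in episode $k$ has
\[
\Reg(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big).
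\]
A query to a \emph{generative model} names any pair $(s,a)$ and returns a sample from $P(\cdot\mid s,a)$. An \emph{online} learner makes no such queries.

\subsection{Model Classes}
The learner knows a class $\cP$ of kernels. For $P'\in\cP$, let $V^*_{P'}=(V^*_{P',h})_{h\in[H+1]}$ be the optimal value function under $P'$, and let $\cV=\{V^*_{P'}:P'\in\cP\}$. A \emph{regression input} is a triple $z=(s,a,V)$ in which $V=U_h$ for some $U\in\cV$ and some $h$. Put $f_{P'}(z)=P'V(s,a)\in[0,H]$ and $\cF=\{f_{P'}:P'\in\cP\}$. Let $\cN$ be a known upper bound on the size of a smallest subset of $\cF$ that covers $\cF$ within $1/(KH)$ in the supremum norm.

\paragraph{Explicit linear mixtures.}
Here $\cP=\{\sum_{j=1}^d\theta_jP_j:\theta\in\Theta\}$. The $P_j$ are kernels, $\Theta$ is a polytope of Euclidean diameter at most $D$, and every member of $\cP$ is a kernel. The input lists $r$, the $P_j$ and the inequalities defining $\Theta$ as rational numbers. \emph{Polynomial time} means randomized time polynomial in the input length, $H$ and $K$. The functions in $\cF$ are linear in the feature $\phi(s,a,V)=(P_jV(s,a))_{j\in[d]}$, whose norm is at most $H\sqrt d$. We may therefore take $\log\cN=d\log(1+2DKH^2\sqrt d)$.

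\paragraph{Notation.}
We write $P'V(s,a)=\sum_{s'}P'(s'\mid s,a)V(s')$ and $[n]=\{1,\dots,n\}$. For a sequence $\cZ$ of regression inputs, $\|u\|_\cZ^2=\sum_{z\in\cZ}u(z)^2$. The notation $\Ot$ hides factors polylogarithmic in $d,D,H,K$ and $1/\delta$. The randomized exponential time hypothesis (rETH) states that 3-SAT with $m$ clauses has no randomized $2^{o(m)}$-time algorithm \citep{ipz2001,dell2014}.

\section{Robust RL without Optimistic Planning}

\subsection{Generic Algorithm: Shaped-VTR}
Algorithm~\ref{alg} runs in epochs. Each epoch begins with value-targeted regression, which gives a model $\hP$, and ordinary dynamic programming, which gives $U=V^*_{\hP}$. Only such functions $U$ are used as regression targets, so LBM always applies to them. The gap $g_h(s,a)$ in line 4 is the suboptimality of $a$ in the fitted model. Hence
\begin{equation}\label{eq:gap}
0\le g_h(s,a)\le H\qquad\text{and}\qquad \min_a g_h(s,a)=0 .
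\end{equation}

During the epoch, the algorithm runs Q-learning in the true MDP with reward $b_h-g_h$, where $b_h$ is a bonus. Bonuses are propagated through observed transitions and never through the model. Every triple $(h,s,a)$ has a buffer of next-step values, and its table entry $M_h(s,a)$ is updated when the buffer is full. The update multiplies the average of the $\nu$ stored values by $1+1/H$ and adds a term of order $1/\nu$. This replaces the customary term of order $1/\sqrt\nu$.

\begin{algorithm}[t]
\caption{Shaped-VTR}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} class $\cP$, uncertainty function $\sigma$, parameters $K,\beta,\iota$. Start with an empty dataset $\mathcal D$.
\WHILE{fewer than $K$ episodes have been played}
\STATE Choose $\hP\in\cP$ such that $f_{\hP}$ minimizes $\cL(f)=\sum_{(z,y)\in\mathcal D}(f(z)-y)^2$ over $\cF$ up to an additive $1$.
\STATE Set $U\leftarrow V^*_{\hP}$ and $g_h(s,a)\leftarrow U_h(s)-r(s,a)-\hP U_{h+1}(s,a)$.
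\STATE Let $\cZ$ be the inputs now in $\mathcal D$. Set $\sigma_h(s,a)\leftarrow\sigma((s,a,U_{h+1});\cZ)$ and $b_h\leftarrow\beta\sigma_h$.
\STATE Set $M_h(s,a)\leftarrow H$ and $\Gamma\leftarrow0$. Give every triple an empty buffer of capacity $H$.
\WHILE{$\Gamma<1$ and fewer than $K$ episodes have been played}
\STATE Set $W_{H+1}\leftarrow0$ and $W_h(s)\leftarrow\min\{H,\max_a(b_h-g_h+M_h)(s,a)\}$. Let $\pi_h(s)$ attain the maximum.
\STATE Play $\pi$ and observe $s_1,a_1,\dots,s_{H+1}$.
\FOR{$h=1,\dots,H$}
\STATE Add $\big((s_h,a_h,U_{h+1}),\,U_{h+1}(s_{h+1})\big)$ to $\mathcal D$, and add $\sigma_h(s_h,a_h)^2$ to $\Gamma$.
\STATE Append $W_{h+1}(s_{h+1})$ to the buffer of $(h,s_h,a_h)$.
\IF{this buffer has reached its capacity $\nu$}
\STATE $M_h(s_h,a_h)\leftarrow(1+1/H)\cdot(\text{average of the buffer})+2H^2\iota/\nu$.
\STATE Empty the buffer and raise its capacity to $\nu+\lfloor\nu/H\rfloor$.
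\ENDIF
\ENDFOR
\ENDWHILE
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Choice of the Uncertainty Function}
We need $\sigma$ to satisfy
\begin{equation}\label{eq:sigma}
0\le\sigma(z;\cZ)\le H^{-1/2},\qquad u(z)^2\le\sigma(z;\cZ)^2\big(\|u\|_\cZ^2+H^3\big)\quad\text{for all }u\in\cF-\cF .
\end{equation}
For a general class we use the sensitivity, as in \citet{wang2020} and \citet{kong2021}:
\begin{equation}\label{eq:gen}
\sigma(z;\cZ)^2=\sup_{u\in\cF-\cF}\frac{u(z)^2}{\|u\|_\cZ^2+H^3}.
\end{equation}
For a linear mixture we use
\begin{equation}\label{eq:lin}
\sigma(z;\cZ)^2=\min\big\{1/H,\ \phi(z)^\top\Lambda^{-1}\phi(z)\big\},\qquad \Lambda=\frac{H^3}{D^2}I+\sum_{z'\in\cZ}\phi(z')\phi(z')^\top .
\end{equation}
Both satisfy \eqref{eq:sigma}, by $|u|\le H$ and, in the second case, the Cauchy--Schwarz inequality. Given a failure probability $\delta\in(0,1)$, we set
\begin{equation}\label{eq:beta}
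\iota=\log(4KH/\delta),\qquad \beta^2=16KH\zeta^2+4H^2\log\cN+21H^3\iota .
\end{equation}

\section{Theoretical Analysis}

\begin{definition}[Eluder dimension, \citealp{russo2013}]
An input $z$ is $\varepsilon$-independent of $\cZ$ if some $u\in\cF-\cF$ has $\|u\|_\cZ\le\varepsilon<|u(z)|$. We let $d_E$ be the largest length of a sequence in which, for some $\varepsilon\ge1/(KH)$, each element is $\varepsilon$-independent of the earlier ones. We assume $d_E\ge1$.
\end{definition}

\begin{assumption}[LBM, \citealp{li2023}]\label{ass}
The learner knows a number $\zeta\ge0$ for which some $\bar P\in\cP$ has the following property. For all $U\in\cV$ and all policies $\pi$,
\[
\frac1H\sum_{h=1}^H\E_\pi\big[\xi_h^U(s_h,a_h)^2\big]\le\zeta^2,\qquad\text{where }\ \xi^U_h=(P-\bar P)U_{h+1}.
\]
\end{assumption}

\begin{remark}
Li and Yang bound four moments, and we need only the second. Their statement leaves the stage of the test function implicit, and we follow the way it is used in their proof. Testing one fixed function $U_{h'}$ at all steps instead gives Assumption~\ref{ass} with $\sqrt H\zeta$. In our hard instances, $|(P-\bar P)U_{h'}|\le\zeta$ at every reachable pair for every $h'$. The lower bounds therefore hold for both readings and for all moments.
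\end{remark}

\subsection{Regret Bound of Shaped-VTR}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold, and let $N\le HSA$ be the number of distinct triples $(h,s,a)$ that Algorithm~\ref{alg} visits. Each of the following bounds holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For a general class, with \eqref{eq:gen}, the algorithm fits a model and plans in it $\Ot(d_E)$ times, and
\[
\Reg(K)=\Ot\Big(\sqrt{d_E}\,HK\zeta+\sqrt{d_E(\log\cN+H)H^3K}+d_EH^3N\Big).
\]
\item[(b)] For an explicit linear mixture, with \eqref{eq:lin}, the algorithm can be implemented in polynomial time, and
\[
\Reg(K)=\Ot\Big(\sqrt d\,HK\zeta+\sqrt{d(d+H)H^3K}+dH^4SA\Big).
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:upper} contains the proof.

\begin{remark}
For linear mixtures, the bound of \citet{li2023} with an optimistic planning oracle is $\Ot(\sqrt d\,HK\zeta+d\sqrt{H^3K})$. The first term in (b) equals theirs, and so does the second when $H\le d$. For $\zeta=0$, the average of the policies played is $\epsilon$-optimal after $\Ot(\poly(d,H)(\epsilon^{-2}+SA\epsilon^{-1}))$ episodes. Tabular methods need order $SA\epsilon^{-2}$.
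\end{remark}

\subsection{Lower Bounds for Polynomial-Time Learners}

In this subsection all instances are explicit linear mixtures with $D=d$. We fix any integer $C\ge1$ and any $\gamma\in(0,1)$.

\begin{theorem}[Zero error and a generative model]\label{thm:states}
Consider learners that make at most $(dHA)^C$ generative queries per episode, and instances that satisfy Assumption~\ref{ass} with $\zeta=0$.
\begin{enumerate}
\item[(a)] Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner guarantees
\[
\E[\Reg(K)]\le(dHA)^C\big(K^{1-\gamma}+S^{1-\gamma}\big),
\]
even when $H$ is a constant depending only on $C$ and $\gamma$.
\item[(b)] Assume rETH and fix an integer $j\ge1$. For every polynomial-time learner there are instances with $S$ arbitrarily large, $A=3$ and $d,H=O(\log^2S)$ on which $\E[\Reg(S^j)]\ge S/\log^{O(1)}S$.
\end{enumerate}
\end{theorem}

This theorem leaves room for a burn-in such as $S+A$. The next one shows that the product is needed.

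\begin{theorem}[All proportions of states and actions]\label{thm:pairs}
Fix integers $\alpha_1\ge(9C+8)/\gamma$ and $\alpha_2\ge1$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time online learner guarantees
\[
\E[\Reg(K)]\le(dH)^C\big(K\zeta+K^{1-\gamma}+(SA)^{1-\gamma}\big)
\]
under Assumption~\ref{ass}, even on instances with $S=\Theta(d^{\alpha_1})$ and $A=\Theta(d^{\alpha_2})$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}. Under rETH, the same proofs extend Theorems~\ref{thm:states}(a) and~\ref{thm:pairs} to learners whose running time is $2^{o(d)}$ times a polynomial.

\begin{remark}
On the instances of Theorem~\ref{thm:states}(b), the burn-in of Shaped-VTR is $\Ot(S)$, which is optimal up to polylogarithmic factors. At $K=S$, the bound for Robust-UCRL-VTR is $\Ot(\sqrt K)$, while every polynomial-time learner has regret at least $K/\log^{O(1)}K$ on some of them.
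\end{remark}

\section{Removing the Burn-in under Stronger Assumptions}

To locate the source of the hardness, we undo each of the two relaxations in turn.
\begin{itemize}
\item[(T)] \emph{All test functions.} Assumption~\ref{ass} holds for every sequence of functions $U_h:\cS\to[0,H]$.
\item[(G)] \emph{Global error.} Some $\bar P\in\cP$ has $|\xi_h^U(s,a)|\le\zeta$ for all $U\in\cV$ and all $h,s,a$.
\end{itemize}

\begin{proposition}\label{prop:free}
For explicit linear mixtures, regret $\Ot(\sqrt d\,HK\zeta+\sqrt{d(d+H)H^3K})$ is attainable in polynomial time, with probability at least $1-\delta$, in each of two cases: (a) online under (T); (b) with $H$ generative queries per episode under (G). In contrast, for online learners Theorems~\ref{thm:states} and~\ref{thm:pairs} remain true under (G).
\end{proposition}

The proof is in Appendix~\ref{app:free}. Part (a) combines the bonuses of \citet{jia2020} with the average optimism of \citet{li2023}, and we include it to complete Table~\ref{tab}.

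\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Error bound & Test functions & Online & Generative model\\
\midrule
global or local & all bounded functions & yes & yes\\
global & optimal value functions & no & yes\\
local & optimal value functions & no & no\\
\bottomrule
\end{tabular}
\caption{Is regret $\Ot(\poly(d,H)(\sqrt K+K\zeta))$ attainable in polynomial time, if $\mathrm{NP}\ne\mathrm{RP}$? The last row is Assumption~\ref{ass}.}\label{tab}
\end{table}

\section{Conclusion}
For linear mixtures under locally bounded misspecification, polynomial time costs an additive regret of order $SA$, up to factors of $d$ and $H$. Shaping by a fitted model achieves this, and the exponent of $SA$ cannot be lowered unless $\mathrm{NP}=\mathrm{RP}$. We have not optimized the factor $dH^4$ in the burn-in, and we have assumed that a bound $\zeta$ is known.

\appendix

\section{Analysis of Shaped-VTR}\label{app:upper}

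A superscript $k$ marks the quantities in force when episode $k$ is played. In particular, $U^k\in\cV$ and the policy $\pi^k$ are determined by the earlier episodes. We omit the superscript on quantities that are fixed in the epoch under discussion. Let $J$ be the number of epochs. By the definition of $g_h$,
\begin{equation}\label{eq:shape}
r(s,a)+PU_{h+1}(s,a)-U_h(s)=-g_h(s,a)+(\bar P-\hP)U_{h+1}(s,a)+\xi_h^U(s,a).
\end{equation}
Along any policy $\pi$, the left side sums in expectation to $V_1^\pi(s_1)-U_1(s_1)$. Assumption~\ref{ass} and Cauchy--Schwarz give $\E_\pi\sum_h|\xi_h^U(s_h,a_h)|\le H\zeta$.

The first two lemmas adapt standard arguments \citep{russo2013,kong2021,li2023}.

\begin{lemma}[Confidence bound]\label{lem:conf}
With probability at least $1-\delta/2$, in every epoch and for all $h,s,a$,
\[
|(\hP-\bar P)U_{h+1}(s,a)|\le\min\{H,b_h(s,a)\}.
\]
\end{lemma}
\begin{proof}
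Number the samples $(z_t,y_t)$ in order and let $\bar f=f_{\bar P}$. Write $y_t=\bar f(z_t)+\xi_t+\epsilon_t$, where $\xi_t=\xi_h^{U^k}(s_h^k,a_h^k)$ for the sample taken at $(k,h)$. The noise $\epsilon_t$ is conditionally centered and lies in an interval of length $H$.

The sum of $\xi_t^2$ over one episode lies in $[0,H^3]$ and has conditional mean at most $H\zeta^2$. By Lemma~\ref{lem:aux}(a), with probability at least $1-\delta/4$,
\[
\Xi:=\sum_{t=1}^{KH}\xi_t^2\le2KH\zeta^2+H^3\iota .
\]
Let $\ell=\log\cN+\iota$. Apply Lemma~\ref{lem:aux}(c) to $u=f-\bar f$ for each $f$ in the cover. With probability at least $1-\delta/4$, every such $u$ and every initial segment $\cZ$ of the inputs satisfy $2\sum_t u(z_t)\epsilon_t\le\|u\|_\cZ^2/4+2H^2\ell$, where the sum is over that segment. Since $2u\xi\le u^2/4+4\xi^2$,
\[
\cL(f)-\cL(\bar f)=\|u\|_\cZ^2-2\sum_tu(z_t)(\epsilon_t+\xi_t)\ge\tfrac12\|u\|_\cZ^2-2H^2\ell-4\Xi .
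\]
Moving $f$ by $1/(KH)$ within $\cF$ changes each of $\cL(f)$ and $\|u\|_\cZ^2$ by at most $2H$. So the lower bound holds for every $f\in\cF$ after subtracting $3H$. Now take $u=f_{\hP}-\bar f$ and use $\cL(f_{\hP})-\cL(\bar f)\le1$. This gives
\[
\|u\|_\cZ^2+H^3\le8H+4H^2\ell+8\Xi+H^3\le\beta^2 .
\]
The claim follows from \eqref{eq:sigma} and $|u|\le H$.
\end{proof}

\begin{lemma}[Epochs and bonuses]\label{lem:epochs}
We always have $\sum_{k,h}b_h^k(s_h^k,a_h^k)\le\beta\sqrt{2JKH}$. Moreover, $J\le1+d\log_2(1+KD^2)$ under \eqref{eq:lin}, and $J=O(d_E\log^2(2KH))$ under \eqref{eq:gen}.
\end{lemma}
\begin{proof}
An episode adds at most $1$ to $\Gamma$. So every epoch ends with $\Gamma<2$, and every epoch but the last ends with $\Gamma\ge1$. The first claim follows by Cauchy--Schwarz.

\emph{Linear mixtures.} Consider an epoch other than the last, starting with the matrix $\Lambda$. Let $X$ be the sum of $\Lambda^{-1/2}\phi\phi^\top\Lambda^{-1/2}$ over its samples. The epoch multiplies $\det\Lambda$ by $\det(I+X)\ge1+\operatorname{tr}X\ge2$. Since $\|\phi\|^2\le dH^2$, the AM--GM inequality bounds the total growth of the determinant by $(1+KD^2)^d$.

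\emph{General classes.} Let $T=KH$, let $\cZ_t=(z_1,\dots,z_{t-1})$, and let $\varsigma_t=\sigma(z_t;\cZ_t)^2$. Suppose $z_t$ belongs to an epoch that started with $\cZ$. By \eqref{eq:sigma} and $\Gamma<2$, every $u\in\cF-\cF$ has $\|u\|_{\cZ_t}^2+H^3\le3(\|u\|_\cZ^2+H^3)$. Hence $\sigma(z_t;\cZ)^2\le3\varsigma_t$, and $J\le1+3\sum_t\varsigma_t$.

Choose $u_t$ attaining at least half of the supremum that defines $\varsigma_t$. The indices with $|u_t(z_t)|\le1/T$ contribute at most $2$ to $\sum_t\varsigma_t$. Group the other indices by the value $\varepsilon\in\{2^i/T:i\ge0\}$ for which $\varepsilon<|u_t(z_t)|\le2\varepsilon$. There are at most $1+\log_2(HT)$ groups.

Process one group in time order, and put $z_t$ into the first of the buckets $\mathcal B_1,\mathcal B_2,\dots$ for which $\|u_t\|_{\mathcal B_j}\le\varepsilon$. Each element is $\varepsilon$-independent of the earlier elements of its bucket, so a bucket has at most $d_E$ elements. If $z_t$ enters bucket $j$, then $\|u_t\|_{\cZ_t}^2+H^3\ge j\varepsilon^2$, so $\varsigma_t\le8/j$. The group therefore contributes at most $8d_E(1+\log T)$.
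\end{proof}

For each epoch, define the clipped optimal value of the reward $b-g$ in the true MDP:
\[
W^\circ_{H+1}=0,\qquad W_h^\circ(s)=\min\big\{H,\ \max_a(b_h-g_h+PW^\circ_{h+1})(s,a)\big\}.
\]
By \eqref{eq:gap} and induction, $M_h\ge0$ and both $W_h^\circ$ and $W_h$ take values in $[0,H]$.

\begin{lemma}[Average optimism]\label{lem:avg}
On the event of Lemma~\ref{lem:conf}, every epoch has $V_1^*(s_1)-U_1(s_1)\le W_1^\circ(s_1)+H\zeta$.
\end{lemma}
\begin{proof}
Let $\Delta_h=\max\{0,V_h^*-U_h-W_h^\circ\}$. Fix $s$ and let $a=\pi_h^*(s)$. We claim that
\[
\Delta_h(s)\le|\xi_h^U(s,a)|+P\Delta_{h+1}(s,a).
\]
If $W_h^\circ(s)=H$, then $\Delta_h(s)=0$. Otherwise $W_h^\circ(s)\ge(b_h-g_h+PW^\circ_{h+1})(s,a)$, while \eqref{eq:shape} gives
\[
V_h^*(s)-U_h(s)\le\big(b_h-g_h+|\xi_h^U|+P(V_{h+1}^*-U_{h+1})\big)(s,a).
\]
Subtracting proves the claim. Unrolling it along $\pi^*$ gives $\Delta_1(s_1)\le H\zeta$.
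\end{proof}

\begin{lemma}[Optimism of the table]\label{lem:table}
With probability at least $1-\delta/4$, we have $W_h^k\ge W_h^\circ$ for every epoch, every episode $k$ in it, and every $h$.
\end{lemma}
\begin{proof}
Call one filling of a buffer a \emph{stage}. Suppose a stage of capacity $\nu$ for $(h,s,a)$ opens at step $h$ of episode $k$, and condition on the history up to that action. This fixes $W^\circ$ and $\nu$. The next states $s'_1,\dots,s'_\nu$ of the stage are independent samples from $P(\cdot\mid s,a)$, where we complete the list with fresh samples if the epoch ends early. Apply Lemma~\ref{lem:aux}(b) with $B=H$ and $\alpha=1/(H+1)$. With probability at least $1-e^{-\iota}$,
\[
PW^\circ_{h+1}(s,a)\le\Big(1+\frac1H\Big)\frac1\nu\sum_{i=1}^\nu W^\circ_{h+1}(s_i')+\frac{(H+1)^2\iota}{2\nu}.
\]
The last term is at most $2H^2\iota/\nu$. Take a union bound over the $KH$ possible opening times.

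On the resulting event we show by induction over the episodes of an epoch that $M_h\ge PW^\circ_{h+1}$, which implies $W_h\ge W_h^\circ$. It holds at the start, when $M_h=H$. At an update, each stored value is at least $W^\circ_{h+1}(s_i')$ by the induction hypothesis, so the displayed inequality preserves it.
\end{proof}

The next lemma is the main step. It holds on every sample path.

\begin{lemma}[Bonuses pay for gaps]\label{lem:pay}
For the set $E$ of episodes in any epoch,
\[
\sum_{k\in E}\Big(W_1^k(s_1)+\sum_{h=1}^Hg_h(s_h^k,a_h^k)\Big)\le8\sum_{k\in E}\sum_{h=1}^Hb_h(s_h^k,a_h^k)+136NH^3\iota^2 .
\]
\end{lemma}
\begin{proof}
Let $\kappa=(1+1/H)^2$ and fix a triple $(h,s,a)$. Its capacities satisfy $\nu_1=H$ and
\[
\big(1+\tfrac1{2H}\big)\nu_i\le\nu_{i+1}\le\big(1+\tfrac1H\big)\nu_i .
\]
So it completes at most $1+3H\log K\le4H\iota$ stages. Let $\Sigma_i$ be the sum of the values stored in stage $i$.

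We add up $M_h^k(s,a)$ over the visits to this triple. The first stage contributes at most $H^2$. Stage $i+1$ contributes at most
\[
\nu_{i+1}\Big[\Big(1+\frac1H\Big)\frac{\Sigma_i}{\nu_i}+\frac{2H^2\iota}{\nu_i}\Big]\le\kappa\Sigma_i+4H^2\iota .
\]
Since $W\ge0$, the total is at most $17H^3\iota^2$ plus $\kappa$ times the sum of $W^k_{h+1}(s^k_{h+1})$ over the same visits.

Let $w_h$, $B_h$ and $G_h$ be the sums over $k\in E$ of $W_h^k(s_h^k)$, $b_h(s_h^k,a_h^k)$ and $g_h(s_h^k,a_h^k)$. Let $N_h$ be the number of distinct pairs visited at step $h$. The greedy action satisfies $W_h^k(s_h^k)\le(b_h-g_h+M_h^k)(s_h^k,a_h^k)$, so
\[
w_h+G_h\le B_h+\kappa w_{h+1}+17N_hH^3\iota^2 .
\]
Multiply by $\kappa^{h-1}$ and sum over $h$. The terms $w_h$ telescope, with $w_{H+1}=0$. The result follows because $1\le\kappa^{h-1}\le e^2<8$ and $B_h,G_h\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
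Let $Y_k=\sum_h(g_h^k+\min\{H,b_h^k\})(s_h^k,a_h^k)\in[0,2H^2]$, and let $\mu_k$ be its mean given the earlier episodes. By Lemma~\ref{lem:aux}(b) with $\alpha=1/2$, we have $\sum_k\mu_k\le2\sum_kY_k+4H^2\iota$ with probability at least $1-\delta/4$. Intersect this event with those of Lemmas~\ref{lem:conf} and~\ref{lem:table}.

Lemmas~\ref{lem:avg} and~\ref{lem:table} give $V_1^*(s_1)-U_1^k(s_1)\le W_1^k(s_1)+H\zeta$. Summing \eqref{eq:shape} along $\pi^k$ gives $U_1^k(s_1)-V_1^{\pi^k}(s_1)\le\mu_k+H\zeta$. Therefore
\begin{align*}
\Reg(K)&\le2\sum_k\Big(W_1^k(s_1)+\sum_hg_h^k(s_h^k,a_h^k)\Big)+2\sum_{k,h}b_h^k(s_h^k,a_h^k)+2KH\zeta+4H^2\iota\\
&\le18\beta\sqrt{2JKH}+2KH\zeta+276JNH^3\iota^2,
\end{align*}
by Lemmas~\ref{lem:pay} and~\ref{lem:epochs}. Substituting \eqref{eq:beta} and the bounds on $J$ proves both regret bounds.

It remains to bound the running time in (b). The regression is a convex quadratic program, solvable in polynomial time \citep{kozlov1979}. To keep bit lengths from growing across epochs, write its solution as a convex combination of at most $d+1$ vertices of $\Theta$ \citep{gls1988}, and round the weights so that they still sum to one. The loss is $2KH^3\sqrt d$-Lipschitz on $\Theta$, so $O(\log(2dKH(1+D)))$ bits per weight keep it within $1$ of the minimum. Rounding $\beta$, $\iota$ and the nonzero bonuses up to powers of two affects only the constants above. What remains is dynamic programming, inversion of $\Lambda$, and averages nested to depth at most $H$. All of these take polynomial time.
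\end{proof}

\section{Proofs of Theorems~\ref{thm:states} and~\ref{thm:pairs}}\label{app:lower}

\subsection{The Hard Instances}

A \emph{formula of size $m$} has $m$ variables and $m$ clauses, where $m\ge4$ is a power of two. Each clause is a disjunction of three entries, each a literal or a constant. Any 3-SAT instance can be padded to this form with a constant-factor increase in size. At a point $x\in[0,1]^m$, an entry $e$ has a value $e(x)\in\{x_j,1-x_j,0,1\}$. For a formula $\Phi$ put
\[
F_\Phi(x)=\frac1m\sum_{\text{clauses }c}\ \max_{e\in c}e(x),\qquad\tau=1-\frac1{2m}.
\]
The function $F_\Phi$ is convex, and at a Boolean point it is the fraction of satisfied clauses. If $\Phi$ is unsatisfiable, then $F_\Phi\le1-1/m<\tau$ on the whole cube.

A \emph{batch} consists of $\Phi$, a length $t\in[m]$ and prefixes $\omega_1,\dots,\omega_n\in\{0,1\}^t$. An index $i$ is \emph{live} if $\omega_i$ extends to a satisfying assignment. From a batch we build kernels $P^x$ that are affine in $x\in[0,1]^m$. They form an explicit linear mixture with $d=m+1$. Its base kernels are those at the origin and at the unit vectors, and $\Theta=\{(1-\sum_jx_j,x):x\in[0,1]^m\}$ has diameter at most $d$.

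Both constructions use the following parts. Rewards are zero unless stated.
\begin{itemize}
\item The \emph{sink} is absorbing. The \emph{goal} pays $1$ and the \emph{decoy} pays $\tau$, and both lead to the sink.
\item A deterministic tree is rooted at $s_1$. Each action at a leaf is a \emph{door}. The doors are indexed by $[n]$.
\item At a \emph{gate}, action $1$ starts a test. Every other action pays $\tau$ and leads to the sink.
\item At a \emph{clause state}, action $a$ selects entry number $\min\{a,3\}$, say $e$. It leads to the goal with probability $e(x)$ and to the sink otherwise.
\end{itemize}

\paragraph{Construction I.}
The tree is $A$-ary of depth $L-1$, with $A\ge3$, $n=A^L$ and $H=L+3$. Let $\Phi_i$ be $\Phi$ with $\omega_i$ substituted for the first $t$ variables. Each index $i$ has its own gate and its own $m$ clause states, one for each clause of $\Phi_i$. Door $i$ leads to gate $i$, and the test moves to a uniformly random clause state of index $i$. We have $n\le S\le m^2n$. Index $i$ \emph{owns} its door and all pairs at its clause states. To \emph{close} index $i$ is to redirect its door to the decoy and its clause states to the sink.

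\paragraph{Construction II.}
Here the doors share their gates, by means of fingerprints modulo primes \citep{karp1987}. The tree is binary of depth $L$, with action $1$ going left and all others right. We take $A\ge3$, $n=2^LA$ and $H=L+m+3$. Identify $\omega\in\{0,1\}^t$ with the integer $\sum_j\omega^{(j)}2^{j-1}$, and fix an integer $Q\ge2$.

There is one clause state for each clause of $\Phi$. For each $p$ among the first $Q$ primes and each $\rho\in\mathbb Z_p$, there are a gate $(p,\rho)$ and counter states $(p,\rho,j)$ for $j\in[t]$. Door $i$ leads to the gate $(p,\omega_i\bmod p)$ for a uniformly random $p$. The test at $(p,\rho)$ moves with probability $1/2$ to a uniformly random clause state, and otherwise to $(p,\rho,1)$. From $(p,\rho,j)$, every action leads to $(p,\rho-2^{j-1},j+1)$ with probability $x_j$ and to $(p,\rho,j+1)$ otherwise. Here $(p,\rho,t+1)$ means the goal if $\rho=0$ and the sink if not.

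The $Q$-th prime is at most $Q^2$, so there are at most $2mQ^3$ states outside the tree. Index $i$ owns only its door, and to close it is to redirect that door to the decoy. We use this construction only for online learners.

\paragraph{The true kernel.}
Suppose the batch has a live index, and let $\bar x$ be a satisfying assignment that extends its prefix. In either construction, set $\bar P=P^{\bar x}$, and obtain $P$ from $\bar P$ by closing every index that is not live. An episode collects at most one nonzero reward, so its return is at most $1$. Taking the door whose prefix $\bar x$ extends, starting the test and selecting a true entry reaches the goal by step $H$ with certainty. Hence $V_1^*(s_1)=1$. An episode through a closed door returns $\tau$.

\begin{lemma}\label{lem:c1}
In Construction I, Assumption~\ref{ass} holds with $\zeta=0$.
\end{lemma}
\begin{proof}
The clause states of a closed index are unreachable. So the only reachable pairs at which $P$ and $\bar P$ differ are closed doors. Let $i$ be closed, so that $\Phi_i$ is unsatisfiable, and let $U=V^*_{P^x}$ for any $x$. Under $P^x$, the test at gate $i$ is worth at most $F_{\Phi_i}(x)<\tau$. Thus $U_h(\text{gate }i)=\tau=U_h(\text{decoy})$ for all $h\le H$, and both values are zero for $h=H+1$. The error at door $i$ is zero.
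\end{proof}

\begin{lemma}\label{lem:c2}
In Construction II, condition (G), and hence Assumption~\ref{ass}, holds with $\zeta=1/Q$.
\end{lemma}
\begin{proof}
The kernels $P$ and $\bar P$ differ only at closed doors. Fix a closed index $i$. Let $\chi_p(x)$ be the probability that a string of $t$ independent bits with means $x_1,\dots,x_t$ is congruent to $\omega_i$ modulo $p$. For $U=V^*_{P^x}$ and $h\le H$, at door $i$ we have $PU_h=\tau$ and
\[
\tau\le\bar PU_h\le\Psi(x):=\frac1Q\sum_p\max\Big\{\tau,\ \frac{F_\Phi(x)+\chi_p(x)}2\Big\}.
\]
Each $\chi_p$ is multilinear, so $\Psi$ is convex in each coordinate separately. It therefore attains its maximum at a Boolean point $x$.

At such a point, the term for $p$ exceeds $\tau$ only if $x$ satisfies $\Phi$ and the prefix of $x$ is congruent to $\omega_i$ modulo $p$. Since $i$ is not live, the prefix of a satisfying $x$ differs from $\omega_i$. The difference is a nonzero integer of absolute value below $2^m$, so it has fewer than $m$ prime divisors. Hence $\Psi\le\tau+(m/Q)(1-\tau)\le\tau+1/Q$.
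\end{proof}

\subsection{From Low Regret to Satisfiability}

\begin{lemma}\label{lem:prune}
Fix $m$, one of the constructions and its parameters, and let $R=\log_2(2m)$. Suppose a learner makes at most $q$ generative queries per episode, with $q=0$ in Construction II. Let $K_0\ge1$ satisfy $2R(1+q)K_0\le n$. Suppose that for every batch with a live index, the learner's expected regret under $P$ in its first $K_0$ episodes is at most $K_0/(4m)$. Then satisfiability of formulas of size $m$ can be decided with one-sided error at most $1/2$, using $mR$ runs of the learner and additional time polynomial in the size of the instances.
\end{lemma}
\begin{proof}
Say that the learner \emph{touches} $i$ if it uses a pair owned by $i$, in an episode or in a query, during its first $K_0$ episodes. The \emph{null environment} is obtained by closing every index. It can be simulated without knowing $\bar x$. In Construction I none of its transitions depends on $x$, and in Construction II none of its reachable transitions does. We stop a simulation if the learner exceeds its time or query bound. In the null environment, each episode and each query touches at most one index, so a run touches at most $(1+q)K_0$ indices.

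Suppose the batch has a live index. Under $P$ every return is at most $V_1^*(s_1)=1$. If no live index is touched, all $K_0$ returns equal $1-1/(2m)$. The regret bound therefore implies that a live index is touched with probability at least $1/2$. Until the first such touch, the interaction has the same law under $P$ as in the null environment. So a live index is touched with probability at least $1/2$ in the null environment as well.

Given $\Phi$, we maintain a list of at most $n/2$ prefixes, starting with the empty prefix. For $t=1,\dots,m$, do the following. Extend each prefix in both ways, and repeat entries to obtain a batch of exactly $n$ prefixes. Run the learner $R$ times independently in the null environment of this batch. Keep the prefixes whose indices were touched, and reject if there are none. The new list has at most $R(1+q)K_0\le n/2$ members. At the end, accept if the list contains a satisfying assignment.

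An unsatisfiable formula is never accepted. For a satisfiable formula, each round loses all extendable prefixes with probability at most $2^{-R}$. The total error is at most $m2^{-R}=1/2$.
\end{proof}

In the proofs below, $m$ is sufficiently large in terms of the fixed constants.

\begin{proof}[Proof of Theorem~\ref{thm:states}]
Use Construction I, which has $\zeta=0$ by Lemma~\ref{lem:c1}.

(a) Let $c=3C$ and choose a constant $L$ with $\gamma(L+2)\ge2c+5$. Take $A=m$ and $K=K_0=m^{L-c-1}$. Then $(dHA)^C\le m^c$ and $K\le S\le m^{L+2}$. Also $2R(1+m^c)K\le m^L=n$. The assumed regret is at most
\[
2m^{c+(1-\gamma)(L+2)}\le2m^{L-c-3}\le K/(4m).
\]
The instances have size $\poly(m)$, so Lemma~\ref{lem:prune} puts 3-SAT in $\mathrm{RP}$.

(b) Take $A=3$, $L=\lceil\sqrt m\,\rceil$, $q=(3dH)^C$ and $K_0=\lfloor n/(2R(1+q))\rfloor\le S$. Give the learner the parameter $K=S^j$, and run only its first $K_0$ episodes. If the regret hypothesis of Lemma~\ref{lem:prune} held for all large $m$, then 3-SAT could be solved in randomized time $2^{O(\sqrt m)}$, contrary to rETH. So for infinitely many $m$, some instance has expected regret above $K_0/(4m)\ge S/m^{O(1)}$. Later episodes cannot reduce the regret. Finally, $m\le L^2\le\log_3^2S$, which gives the claimed bounds on $d$, $H$ and the regret.
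\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Use Construction II with $2^L=m^{\alpha_1}$, $A=m^{\alpha_2}$ and $Q=m^{3C+2}$. By Lemma~\ref{lem:c2} we may take $\zeta=1/Q$. Since $2mQ^3\le m^{9C+8}\le m^{\alpha_1}$, we have $m^{\alpha_1}\le S\le3m^{\alpha_1}$ and $SA\le3n$. Also $dH\le m^3$ and $n^\gamma\ge m^{9C+8}$.

Take $K=K_0=n/m$, so that $2RK_0\le n$. The assumed regret is at most
\[
m^{3C}\big(K/Q+4n^{1-\gamma}\big)\le K/m^2+4Km^{-6C-7}\le K/(4m).
\]
The instances have size $\poly(m)$, so Lemma~\ref{lem:prune} puts 3-SAT in $\mathrm{RP}$.
\end{proof}

In Theorems~\ref{thm:states}(a) and~\ref{thm:pairs} we have $d=m+1$. A learner with an extra factor $2^{o(d)}$ in its running time would therefore solve 3-SAT in randomized time $2^{o(m)}$.

\section{Proof of Proposition~\ref{prop:free}}\label{app:free}

Both algorithms keep the regression, the epochs and the parameters of Algorithm~\ref{alg}, with the uncertainty \eqref{eq:lin}. Both drop the Q-learning.

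\paragraph{Part (a).}
Allow every $V:\cS\to[0,H]$ in a regression input. This does not change the bounds on $\|\phi\|$ and $\cN$. In each epoch set $U_{H+1}=0$ and, backwards in $h$,
\[
b_h(s,a)=\beta\sigma((s,a,U_{h+1});\cZ),\qquad U_h(s)=\min\big\{H,\ \max_a(r+\hP U_{h+1}+b_h)(s,a)\big\}.
\]
Play the maximizing actions. Under (T), the proofs of Lemmas~\ref{lem:conf} and~\ref{lem:epochs} apply unchanged.

Let $\Delta_h=\max\{0,V_h^*-U_h\}$ and $a=\pi^*_h(s)$. Either $U_h(s)=H$, or $U_h(s)\ge(r+PU_{h+1}-|\xi^U_h|)(s,a)$. In both cases $\Delta_h(s)\le(|\xi_h^U|+P\Delta_{h+1})(s,a)$, so $V_1^*(s_1)-U_1(s_1)\le H\zeta$.

At the action played, $U_h-r-PU_{h+1}\le\min\{H,2b_h\}+|\xi_h^U|$. Sum this along $\pi^k$, and apply Lemma~\ref{lem:aux}(b) with $\alpha=1/2$ and $B=H^2$. This gives
\[
\Reg(K)\le4\beta\sqrt{2JKH}+2KH\zeta+2H^2\iota .
\]

\paragraph{Part (b).}
Keep $U=V^*_{\hP}$ and play an optimal policy of $\hP$. In each episode and for each $h$, query a pair that maximizes $\sigma_h$. Use these $H$ transitions, in place of the trajectory, to update $\mathcal D$ and $\Gamma$. Under (G) we have $\Xi\le KH\zeta^2$ surely, so Lemma~\ref{lem:conf} holds. Lemma~\ref{lem:epochs} now bounds $\sum_{k,h}\max_{s,a}b_h^k(s,a)$.

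Sum \eqref{eq:shape} along $\pi^*$, where $g\ge0$, and along $\pi^k$, where $g=0$. Subtracting gives $V_1^*(s_1)-V_1^{\pi^k}(s_1)\le2\sum_h(\max_{s,a}b_h^k(s,a)+\zeta)$. Therefore
\[
\Reg(K)\le2\beta\sqrt{2JKH}+2KH\zeta .
\]
In both parts, the rounding used for Theorem~\ref{thm:upper} gives a polynomial running time.

\paragraph{Online hardness under (G).}
Construction II satisfies (G) by Lemma~\ref{lem:c2}. In Construction I, restore the transitions of $\bar P$ at the clause states of closed indices. These states are unreachable, so an online learner sees no change. The kernels now differ only at closed doors, and the proof of Lemma~\ref{lem:c1} gives (G) with $\zeta=0$. \qed

\section{Auxiliary Lemmas}

\begin{lemma}[Standard martingale bounds]\label{lem:aux}
Let $Y_1,\dots,Y_n\in[0,B]$ be adapted, with conditional means $\mu_i$. Let $u_i$ be predictable, and let $\epsilon_i$ be adapted, conditionally centered and conditionally supported on an interval of length $H$. Fix $\alpha\in(0,1)$ and $\ell>0$. Each of the following holds with probability at least $1-e^{-\ell}$:
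\begin{enumerate}
\item[(a)] $\sum_iY_i\le2\sum_i\mu_i+B\ell$;
\item[(b)] $(1-\alpha)\sum_i\mu_i\le\sum_iY_i+B\ell/(2\alpha)$;
\item[(c)] $\sum_{i\le t}u_i\epsilon_i\le\frac18\sum_{i\le t}u_i^2+H^2\ell$ for all $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each of the variables
\[
\exp\Big(\frac{Y_i-2\mu_i}{B}\Big),\qquad\exp\Big(\frac{2\alpha}{B}\big((1-\alpha)\mu_i-Y_i\big)\Big),\qquad\exp\Big(\frac{u_i\epsilon_i-u_i^2/8}{H^2}\Big)
\]
has conditional mean at most $1$. For the first, use $e^v\le1+2v$ on $[0,1]$. For the second, use $e^{-v}\le1-v+v^2/2$ for $v\ge0$, together with $Y_i^2\le BY_i$. For the third, use Hoeffding's lemma. The running products are nonnegative supermartingales, and Ville's inequality gives the three claims.
\end{proof}

\end{document}
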